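# Stability of Trained Recurrent Neural Networks from Their Recorded States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random recurrent network can be taught fixed points by fitting its readout and feeding the output back. Mean field theory predicts that near each of $M$ learned states the output obeys a linear equation of order $M$. We prove a stronger statement at finite size $N$, with $M$ allowed to grow. The equation, and all Jacobian eigenvalues outside the bulk, are given up to an explicit error by a small matrix computed from the recorded activity. This holds for every Lipschitz nonlinearity, arbitrary feedback weights, vector outputs, and any learning rule that uses only the recorded states. For Gaussian feedback weights we obtain three further results. Stable states attract a ball of radius proportional to $\sqrt N$. One linear regression stabilizes all targets at once, also in threshold linear networks, where least squares fails. Finally, with one feedback channel per target, least squares stores $o(\sqrt{N/\log N})$ stable states in a tanh network.

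---

Fitting a readout to a driven network creates fixed points [1,2], but does not ensure that they attract. Rivkind and Barak [3] argued that for $M$ scalar targets and a least squares readout, stability is decided by $M$ poles. Their calculation sends $N\to\infty$ at fixed $M$ and assumes that products of the connectivity with vectors depending on it are Gaussian. Later theories of feedback networks [4], correlated low rank structure [5], manifold attractors [6] and densely stored patterns [7] also rely on methods of statistical physics. The classical outlier theorems [8,9] need a perturbation independent of the random matrix, whereas here both the readout and the neuronal slopes depend on it. Equilibria of untrained networks have been counted by the Kac–Rice formula [10,11], recently with full rigor [12].

In this Letter we use that formula to compare a trained network with one in which the unobserved part of the connectivity is independent of the activity. This proves the prediction of [3], identifies its poles as the eigenvalues of an explicit matrix, and extends it to general learning rules and growing $M$. We then determine the scale of the neighborhood in which linear stability persists. Last, we show how to make every target stable. Proofs are in the Supplemental Material below.

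### Model and Learning Rules

The network is

$$\dot x=-x+W\phi(x)+w_{FB}z+w_{in}u,\qquad z=w_{out}^T\phi(x)\in\mathbb R^d .\tag{1}$$

The entries of $W\in\mathbb R^{N\times N}$ are independent $\mathcal N(0,g^2/N)$. The nonlinearity $\phi$ is $L$-Lipschitz, and we set $\phi'=0$ where the derivative does not exist. The weights $w_{FB}\in\mathbb R^{N\times d}$ and $w_{in}\in\mathbb R^N$ are arbitrary but independent of $W$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms. Positive constants $c,C$ may change from line to line and never depend on $N$.

The targets are the columns of $A\in\mathbb R^{d\times M}$, with $d\le M$. During training the loop is opened and $z$ is clamped to each target in turn. A *recording* is any solution $X=(x_1,\dots,x_M)$ of

$$X=W\phi(X)+B,\qquad B=w_{FB}A .\tag{2}$$

From $X$ we form $R=\phi(X)$ and $H=X-B$, with columns $r_m$ and $h_m$, and

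$$Q=\frac{R^TR}{N},\qquad D_n=\operatorname{diag}\phi'(x_n),\qquad \rho_n^2=\frac{g^2}{N}\operatorname{tr}D_n^2 .$$

The number $\rho_n$ is the predicted radius of the spectral bulk [13], assumed in [3] to be below one. Fix $0<\gamma<1/2$ and let $\Lambda\ge\log N$. We call $X$ *admissible* if

$$\rho_m\le1-2\gamma\ \text{ for all }m,\qquad e^{-\Lambda}\le Q\le e^{\Lambda}.\tag{3}$$

Uniqueness of the recording is not assumed.

A *learning rule* is a measurable map $X\mapsto w_{out}$. It may use $w_{FB}$ and $A$, but has no other access to $W$. It is *exact* if $w_{out}^TR=A$, in which case each $x_n$ is a fixed point of (1) with $u=0$. The least squares rule is $w_{out}^T=AR^+$, where $R^+=(R^TR)^{-1}R^T$.

### Dynamics near a trained state

Put $W_c=W+w_{FB}w_{out}^T$. The Jacobian at $x_n$ is $-1+W_cD_n$, and the choice $w_{out}=0$ gives the open loop Jacobian. Since $WR=H$, the recording reveals $W$ on the span of $R$. Thus

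$$W_c=\widehat W+W_\perp,\qquad \widehat W=HR^++w_{FB}w_{out}^T,\qquad W_\perp=W\Pi,\quad \Pi=1-RR^+ .\tag{4}$$

Let the $k\le M+d$ columns of $U$ be an orthonormal basis for the span of $R$ and $w_{out}$. Set

$$Y=\widehat WU,\qquad \kappa=\|\widehat W\|,\qquad J_n=U^TD_nY .$$

Then $\widehat W=YU^T$. None of these quantities requires knowledge of $W$.

Fix $n$ and drop it from $D_n$ and $J_n$. For $|s|$ above the spectral radius of $W_\perp D$, let $\mathcal R_0=(s-W_\perp D)^{-1}$ and

$$\big(E(s),\,e(s)\big)=\sum_{j\ge1}s^{-j}\,U^TD\,(W_\perp D)^j\,\big(Y,\,w_{in}\big).\tag{5}$$

We have $U^TD\mathcal R_0Y=(J+E)/s$. The determinant lemma and the Woodbury identity therefore give

$$\det(s-W_cD)=s^{-k}\det(s-W_\perp D)\,\det(s-J-E),\tag{6}$$

$$\mathcal R:=(s-W_cD)^{-1}=\mathcal R_0+s\,\mathcal R_0Y(s-J-E)^{-1}U^TD\mathcal R_0 .\tag{7}$$

The gain from $u$ to $z$ at frequency $\omega$ is the value at $s=1+i\omega$ of

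$$w_{out}^TD\,\mathcal R\,w_{in}=w_{out}^TU\,(s-J-E)^{-1}\big(U^TDw_{in}+e\big).\tag{8}$$

Without $E$ and $e$, this is the gain of the order $k$ equation

$$\dot\xi=(J-1)\xi+U^TDw_{in}u,\qquad \delta z=w_{out}^TU\xi .\tag{9}$$

Our main theorem says that $E$ and $e$ are small, and that no further unstable mode is hidden from the output.

**Theorem 1.** *There are $c,C$ depending only on $g,L,\gamma$ with the following property. Suppose $\varepsilon:=M\sqrt{\Lambda/N}\le c$, and fix any learning rule. With probability at least $1-N^{-10}$, for every admissible recording and every $n$, the spectral radius of $W_\perp D_n$ is at most $\rho_n+\gamma/2$, and throughout the region $|s|\ge\rho_n+\gamma$,*

$$\|\mathcal R_0\|\le C,\qquad \|E(s)\|\le C\kappa\varepsilon,\qquad |e(s)|\le C\varepsilon|w_{in}| .\tag{10}$$

*Every eigenvalue of $W_cD_n$ in this region lies in*

$$\mathcal P=\{s:\ \sigma_{\min}(s-J_n)\le C\kappa\varepsilon\}.$$

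*Any closed disk in the region whose boundary misses $\mathcal P$ contains equally many eigenvalues of $W_cD_n$ and of $J_n$, counted with multiplicity.*

For least squares, $\widehat W=XR^+$ is the projection rule of associative memory [14]. In this case $k=M$, and $J_n$ is similar to

$$R^+D_nX .\tag{11}$$

The outliers are thus found by regressing the vectors $D_nx_m$ on the recorded rates. If $\kappa$ is bounded and $\Lambda=O(\log N)$, the errors in (10) vanish for all $M=o(\sqrt{N/\log N})$.

### Stability and size of the basin

For a single target, (11) is the number

$$\mu=\frac{\sum_i x_i\,\phi(x_i)\phi'(x_i)}{\sum_i\phi(x_i)^2}.$$

If $0\le x\phi'(x)/\phi(x)<1$ for $x\neq0$, as for tanh, then $\mu<1$. If $\phi(x)=\max(0,x-x_{th})$ with $x_{th}>0$, then $\mu>1$. By Theorem 1 the first network is stable and the second unstable as soon as $|\mu-1|>C\kappa\varepsilon$. This is the dichotomy of [3], now at finite $N$ and for any feedback vector.

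For the next two theorems we work in the following *Gaussian setting*.

- The numbers $d,M$ and the targets are fixed, and $w_{FB}$ has independent $\mathcal N(0,1)$ entries.
- The function $\phi$ is $C^1$ outside a finite set, and fails to be affine on at least one of the half-lines $x>0$, $x<0$.
- The targets are nonzero, and there is no relation $A_m=\lambda A_l$, $m\ne l$, with $\phi(\lambda x)\equiv\lambda\phi(x)$.

For tanh the last condition excludes only zero targets and $A_m=\pm A_l$. For the threshold linear function it excludes only zero and repeated targets.

Fix a constant $b$. A recording is *regular* if $\rho_m\le1-2\gamma$ and $|x_m|^2\le bN$ for all $m$. Lemma 3 shows that, with high probability, every regular recording is admissible with $\Lambda=\log N$. It also identifies the limit. Along any subsequence on which $Q$ converges, to $Q_\infty$ say,

$$Q_\infty=\mathbb E\,\phi(y)\phi(y)^T,\qquad R^+D_nX\to Q_\infty^{-1}\,\mathbb E\big[\phi(y)\phi'(y_n)\,y^T\big],\tag{12}$$

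where $y\sim\mathcal N(0,A^TA+g^2Q_\infty)$. This is an explicit form of the order $M$ theory predicted in [3].

Eigenvalues alone do not say how the basin of attraction scales with $N$. In fact its radius is a fixed fraction of the norm of the state.

**Theorem 2.** *In the Gaussian setting, fix a learning rule. With probability tending to one, the following holds for every regular recording at which the rule is exact and $\|w_{out}\|^2\le b/N$. If all eigenvalues of $J_n$ have real part at most $1-2\gamma$, then every solution of (1) with $u=0$ and $|x(0)-x_n|\le c\sqrt N$ satisfies*

$$|x(t)-x_n|\le Ce^{-\gamma t/2}\,|x(0)-x_n|\qquad(t\ge0).$$

The perturbation may be chosen with full knowledge of $W$.

### Learning Many Targets

With several targets, least squares can fail even for tanh, as the oscillatory instability in Fig. 1D of [3] shows. Poles can be placed by a suitable readout when the connectivity is known, either at the origin [5] or in a linear reservoir [15]. Here one readout must serve $M$ different Jacobians, and $W$ is unknown.

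Theorem 1 suggests how to proceed. The range of $\widehat W$ lies in the span of $V=(w_{FB},X)$, so it suffices to make the output insensitive to displacements in that span. We take $w_{out}$ to be the minimum norm least squares solution of

$$w_{out}^TR=A,\qquad w_{out}^TD_nV=0\quad(n=1,\dots,M).\tag{13}$$

Constraints on directional derivatives are familiar from tangent propagation [16]. The point of (13) is that $M+d$ recorded directions per target suffice, out of $N$.

**Theorem 3.** *In the Gaussian setting, with probability tending to one, the following holds for every regular recording. The system (13) is exactly solvable, $\|w_{out}\|\le C/\sqrt N$, and $J_n$ has the same nonzero eigenvalues as its open loop counterpart $R^+D_nH$. If the eigenvalues of all open loop Jacobians $-1+WD_n$ have real part at most $-2\gamma$, then all $M$ trained states are exponentially stable, and each attracts a ball of radius $c\sqrt N$.*

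With this readout, stability of the open loop does imply stability of the closed loop. In particular, the failure of threshold linear networks found in [3] is caused by the least squares rule and can be removed.

The hypotheses on the recording hold with probability tending to one if $gL<1/2$, for suitable $\gamma$ and $b$. Indeed $\|W\|\to2g$, so (2) is then a contraction. For tanh we verify them at every gain, up to the mean field threshold. For $a>0$, define $q(a)$ and $\rho(a)$ by

$$q=a^2+g^2\,\mathbb E\tanh^2y,\qquad \rho(a)^2=g^2\,\mathbb E\,(\tanh'y)^2,\qquad y\sim\mathcal N(0,q).\tag{14}$$

**Theorem 4.** *Let $\phi=\tanh$ and let $w_{FB}$ be standard Gaussian. Each of the following holds with probability tending to one.*

*(a) For fixed nonzero targets with $A_m\ne\pm A_l$ for $m\neq l$ and $\rho(|A_m|)<1$, there is a recording satisfying all hypotheses of Theorem 3, for suitable fixed $\gamma$ and $b$.*

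*(b) Let $d=M=o(\sqrt{N/\log N})$ and $A=a\,1_M$, with $a>0$ fixed and $\rho(a)<1$. There is a recording for which, under least squares, every $W_cD_n$ has spectral radius at most $1-c$. Thus all $M$ targets are exponentially stable.*

Since $\rho(a)<1$ whenever $g\le1$, part (a) covers the gain and targets of the unstable example in [3]. Part (b) extends the stability of a single tanh target to polynomially many.

In conclusion, the local stability of a trained network can be read from the states recorded during training, and those states also suffice to enforce it. The proofs use Gaussian connectivity and $M\ll\sqrt N$, and Theorems 2 and 3 keep $M$ fixed. We do not describe eigenvalues inside the bulk, or rules such as FORCE [2] that also observe transients.

---

## Supplemental Material

We use two standard Gaussian facts (see [17], Sec. 10). A 1-Lipschitz function of a standard Gaussian array exceeds its mean by $v$ with probability at most $e^{-v^2/2}$. For a standard Gaussian $N\times\ell$ matrix $Z$ and a deterministic matrix $K$,

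$$\mathbb E\|KZ\|\le\|K\|_{HS}+\sqrt\ell\,\|K\| .\tag{S1}$$

In particular $\mathbb P(\|W\|>3g)\le e^{-N/2}$. Throughout, $N$ is large. In Theorem 1 this is ensured by taking $c$ small.

### A. Comparison with an independent matrix

Here $B$ is deterministic, and $R,H,Q,D_m,\Pi$ are viewed as functions of a free variable $X\in\mathbb R^{N\times M}$. Let $\mathcal A$ be the set of $X$ satisfying (3) and $\|HR^+\|\le3g$. With $G$ an independent copy of $W$, put

$$W_X=HR^++G\Pi .$$

This has the law of $W$ conditioned on $WR=H$. Under $\mathbb P_\Sigma$, let $X=B+H$, where the rows of $H$ are independent $\mathcal N(0,\Sigma)$ and independent of $G$. The next lemma is a planting inequality, in the spirit of [18].

**Lemma 1.** *Let $M^2\le N$. There are a set $\mathcal S$ of at most $e^{6M^2\Lambda}$ covariance matrices, not depending on $B$, and a measurable map $\Sigma(\cdot):\mathcal A\to\mathcal S$ with $g^2Q\le\Sigma(X)\le(1+1/N)g^2Q$, such that for every measurable set $\mathcal E$,*

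$$\begin{aligned}&\mathbb P\big(\text{some admissible recording has }(X,W)\in\mathcal E\big)\\&\qquad\le N^{-20}+e^{31M\Lambda}\sum_{\Sigma\in\mathcal S}\mathbb P_\Sigma\big(X\in\mathcal A,\ \Sigma(X)=\Sigma,\ (X,W_X)\in\mathcal E\big).\end{aligned}\tag{S2}$$

*Proof.* **Step 1: Kac–Rice formula.** Let $p_\Sigma(H)$ be the density of $N$ independent $\mathcal N(0,\Sigma)$ rows. We claim that for measurable $f\ge0$,

$$\mathbb E\sum_{\text{recordings }X\in\mathcal A}f(X,W)=\int_{\mathcal A}p_{g^2Q}(H)\,\mathbb E\Big[f(X,W_X)\prod_m|\det(1-W_XD_m)|\Big]dX .\tag{S3}$$

Since $\phi$ is only Lipschitz, we give the derivation. Partition $\mathcal A$ according to the first set $I$ of $M$ rows for which $R_I$ is invertible. Fix the columns $W_{I^c}$ of $W$ outside $I$. Then (2) reads

$$W_I=\Phi(X):=(H-W_{I^c}R_{I^c})R_I^{-1},$$

and $\Phi$ is locally Lipschitz where $\det R_I\ne0$. Differentiation gives $d\Phi\,R_I=dX-W\,dR$, with $W=(\Phi(X),W_{I^c})$. So the Jacobian of $\Phi$ has modulus $|\det R_I|^{-N}\prod_m|\det(1-WD_m)|$ almost everywhere.

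Apply the area formula ([19], 3.2.5) to the integral over $W_I$. The density of $W_I$ at $\Phi(X)$, times $|\det R_I|^{-N}$, is the conditional density of $WR$ at $H$ given $W_{I^c}$. Integrating over $W_{I^c}$ and summing over $I$ yields (S3).

By (S3), recordings in $\mathcal A$ almost surely avoid any given Lebesgue null set. In particular $\phi$ is differentiable at all their entries.

**Step 2: total mass.** The function $p_{g^2Q}(H)$ is not a probability density, because $Q$ depends on $H$. We dominate it by a finite sum of densities, as in universal coding [20].

Let $\eta=e^{-\Lambda}/(NM)$. Round each entry of $Q$ to the nearest multiple of $\eta/M$, add $\eta/2$ times the identity, and call the result $\Sigma(X)/g^2$. Then

$$Q\le\Sigma(X)/g^2\le Q+\eta\le\Big(1+\frac1{NM}\Big)Q .$$

As $Q$ ranges over (3), each entry takes at most $2NM^2e^{2\Lambda}+2\le e^{6\Lambda}$ values. This defines $\mathcal S$. Since $(g^2Q)^{-1}\ge\Sigma(X)^{-1}$,

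$$p_{g^2Q}(H)\le\Big(\frac{\det\Sigma(X)}{\det g^2Q}\Big)^{N/2}p_{\Sigma(X)}(H)\le2\,p_{\Sigma(X)}(H).\tag{S4}$$

Hence $\int_{\mathcal A}p_{g^2Q}(H)\,dX\le2e^{6M^2\Lambda}$.

**Step 3: determinants.** For deterministic $N\times N$ matrices $F,K$, Theorem 6 of [12] gives

$$\mathbb E\det(F-GK)^2=\int_0^\infty e^{-t}\det\Big(F^TF+\frac{tg^2}{N}K^TK\Big)dt .\tag{S5}$$

To check this, expand $\det(F-GK)$ in minors of $G$. They are orthogonal in $L^2$, and those of order $j$ have second moment $j!\,(g^2/N)^j$. By Cauchy–Binet, the squares of their coefficients sum to the coefficient of $t^j$ in $\det(F^TF+tK^TK)$.

Take $M=1$, $F=1-HR^+D$ and $K=\Pi D$. The matrix $HR^+D$ has rank at most one and norm at most $3gL$, so $\operatorname{tr}(F^TF-1)\le C$. Using $\det S\le e^{\operatorname{tr}(S-1)}$ for $S\ge0$, we get

$$\mathbb E\det(1-W_XD)^2\le C\int_0^\infty e^{-t(1-\rho^2)}dt\le C .$$

By Steps 1 and 2, the expected number of one-column recordings in $\mathcal A$ with $|\det(1-WD)|>e^{30\Lambda}$ is at most $Ce^{-24\Lambda}$. Apply this to each column of $B$.

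When $\|W\|\le3g$, every admissible recording lies in $\mathcal A$, and each of its columns lies in the corresponding one-column set. So, outside an event of probability $N^{-20}$, all admissible recordings lie in $\mathcal A$ and satisfy

$$\prod_m|\det(1-WD_m)|\le e^{30M\Lambda}.$$

In (S3), let $f$ be the indicator that this bound holds and $(X,W)\in\mathcal E$. Then (S4) gives (S2). ∎

### B. Proof of Theorem 1

**Lemma 2.** *Let $K$ be deterministic, with $\|K\|\le L$ and $g\|K\|_{HS}/\sqrt N\le\rho\le1$. Put $T_j=(GK)^jG$ and $\theta=\rho+\gamma/2$. There are $c,C,t_0$ depending only on $g,L,\gamma$, and an event $\Omega$ of probability at least $1-e^{-cN}$, such that:*

*(i) On $\Omega$, $\|T_j\|\le C\theta^j$ for all $j\ge0$.*

*(ii) If $C\sqrt{\log N/N}\le t\le t_0$ and $P,P'$ are deterministic orthogonal projections of rank at most $Nt^2/10$, then*

$$\mathbb P\big(\Omega\text{ holds and }\|PT_jP'\|>Ct\,\theta^j\text{ for some }j\big)\le2e^{-Nt^2/2}.$$

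*Proof.* Set $\theta_0=\rho+\gamma/4$, $\theta_1=\rho+\gamma/3$ and $t_0=\min(1,\gamma/(12gL))$. Let $\ell=\lceil C_0\log N\rceil$, with $C_0$ so large that $(\theta_1/\theta)^\ell\le1/N$. Let $\sqrt{\ell/N}\le t\le t_0$.

Fix unit vectors $v,y_0$ and put $y_{j+1}=KGy_j$, so that $T_jy_0=Gy_j$. We use Gaussian conditioning as in [21]. By Gram–Schmidt, build orthonormal $e_1,\dots,e_\ell$ with $y_j\in\operatorname{span}(e_1,\dots,e_{j+1})$, completing by a fixed rule when a dependence occurs. The vector $e_{i+1}$ is determined by $Ge_1,\dots,Ge_i$. Given these, $G$ is still an unconditioned Gaussian matrix on the orthogonal complement of $e_1,\dots,e_i$. Hence

$$Z=\frac{\sqrt N}{g}(Ge_1,\dots,Ge_\ell)$$

is standard Gaussian. By (S1) and concentration, with probability at least $1-2e^{-Nt^2}$,

$$\|KZ\|\le\|K\|_{HS}+3Lt\sqrt N,\qquad |Z^Tv|\le3t\sqrt N .$$

For $j<\ell$ we have $Gy_j=gN^{-1/2}Za_j$ with $|a_j|=|y_j|$. Therefore $|y_{j+1}|\le\theta_0|y_j|$ and $|v^TT_jy_0|\le3gt\,\theta_0^j$.

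Take $1/4$-nets of the unit spheres in the ranges of $P$ and $P'$, each with at most $9^{Nt^2/10}$ points. A union bound gives, with probability at least $1-2e^{-Nt^2/2}$,

$$\|PT_jP'\|\le6gt\,\theta_0^j\qquad(j<\ell).\tag{S6}$$

Split the coordinates into a bounded number of blocks of size at most $Nt_0^2/10$. Let $\Omega$ be the event that (S6) holds with $t=t_0$ for every pair of blocks. On $\Omega$, $\|T_j\|\le C_1\theta_0^j$ for $j<\ell$.

Choose a constant $j_0$ with $C_1L\theta_0^{j_0}\le\theta_1^{j_0+1}$. The identity $T_{j+j_0+1}=T_{j_0}KT_j$ then gives $\|T_j\|\le C_1\theta_1^j$ for all $j$, proving (i). For $j\ge\ell$ this is at most $C_1\theta^j/N\le C_1t\,\theta^j$. Together with (S6), this proves (ii). ∎

To prove Theorem 1, condition on $w_{FB}$ and $w_{in}$. Under $\mathbb P_\Sigma$, condition also on $X\in\mathcal A$, and put $K=\Pi D_n$. For the matrix $W_X$ we have $W_\perp=G\Pi$, so

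$$(W_\perp D_n)^j=T_{j-1}K\qquad(j\ge1).$$

Apply Lemma 2 with $\rho=\rho_n$ and $t=C_2\varepsilon$. Let $P$ project on the span of $D_nU$, and $P'$ on that of $K(Y,w_{in})$. Both ranks are at most $2M+1$, so the hypotheses hold if $C_2$ is large and $\varepsilon$ is small. Part (i) bounds the spectral radius and $\mathcal R_0$. Part (ii), summed in (5) with $|s|-\theta\ge\gamma/2$, bounds $E$ and $e$.

By Lemma 1, the probability that one of these bounds fails for some admissible recording and some $n$ is at most

$$N^{-20}+Me^{37M^2\Lambda}\big(e^{-cN}+2e^{-C_2^2M^2\Lambda/2}\big).$$

Since $M^2\Lambda=\varepsilon^2N$, this is below $N^{-10}$ if we first take $C_2$ large and then $\varepsilon$ small.

By (6), the eigenvalues in the region are the zeros of $\det(s-J_n-E(s))$. Outside $\mathcal P$, the matrix $s-J_n-\tau E(s)$ is invertible for all $\tau\in[0,1]$. This locates the eigenvalues, and the argument principle gives their number. ∎

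### C. The mean field limit

From now on, constants may also depend on $\phi$, $A$ and $b$. Since $\mathcal S$ does not depend on $B$, we may average (S2) over $w_{FB}$. For fixed $M$ and $\Lambda=\log N$, the factor $e^{31M\Lambda}|\mathcal S|$ is a fixed power of $N$.

**Lemma 3.** *In the Gaussian setting there are $c>0$ and $\delta_N\to0$ such that, with probability at least $1-N^{-10}$, every regular recording satisfies:*

*(i) $c\le Q\le1/c$.*

*(ii) The empirical law of the rows of $(w_{FB},H)$ is within $\delta_N$ of $\mathcal N(0,1_d)\otimes\mathcal N(0,g^2Q)$ in quadratic Wasserstein distance.*

*For $M=d=1$ this is uniform over $A$ in a compact subset of $(0,\infty)$.*

*Proof.* Regularity bounds $Q$ from above. Under $\mathbb P_\Sigma$, write $H=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $\Delta$ be the Wasserstein distance from the empirical law of the rows of $(w_{FB},Z)$ to the standard Gaussian law. It is an $N^{-1/2}$-Lipschitz function of this array, and $\mathbb E\Delta\to0$ by the law of large numbers. Thus $\Delta\le\mathbb E\Delta+N^{-1/4}$ except with probability $e^{-\sqrt N/2}$.

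By Lemma 1, outside probability $CN^{-20}$, (ii) holds for every regular recording with $Q\ge1/N$. The same is true for the first $m$ columns, for each $0\le m\le M$. We work on this event, intersected with $\|W\|\le3g$. It remains to bound $Q$ from below.

If no bound holds for large $N$, there is a sequence of such realizations along which $Q$ tends to a singular matrix. Let $m$ be the size of its first singular leading block. Then $r_m=\sum_{l<m}\lambda_lr_l+o(\sqrt N)$ in norm, for constants $\lambda_l$. Applying $W$ gives the same relation for $h_m$. The first $m-1$ columns satisfy (ii), with a limit law of full support. By continuity,

$$\phi\Big(A_m\cdot w+\sum_{l<m}\lambda_lh_l\Big)=\sum_{l<m}\lambda_l\,\phi(A_l\cdot w+h_l)\qquad\text{for all }(w,h)\in\mathbb R^{d+m-1}.$$

There are three cases.

- If all $\lambda_l$ vanish, then $\phi\equiv0$.
- If at least two are nonzero, a mixed difference in the corresponding variables annihilates the right side. So $\phi$ is affine.
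- If exactly one, $\lambda_l=\lambda$, is nonzero, then $\phi(\lambda x+(A_m-\lambda A_l)\cdot w)=\lambda\phi(x)$ for all $x,w$. As $\phi$ is not constant, $A_m=\lambda A_l$ and $\phi(\lambda x)\equiv\lambda\phi(x)$.

The Gaussian setting excludes all three. ∎

By (ii), when $Q$ converges, so does the row average of any almost everywhere continuous function of at most quadratic growth. This gives (12).

### D. Proof of Theorem 2

By Lemma 3, Theorem 1 applies with $\varepsilon\to0$. The norms of $W_c$, $Y$ and $J$ are bounded.

Let $\mathcal C$ be the boundary of $\{\operatorname{Re}s\le1-\gamma,\ |s|\le C_3\}$, with $C_3$ large. On and outside $\mathcal C$, we have $|s|\ge\rho_n+\gamma$, and $s$ is at distance at least $\gamma$ from the spectrum of $J$. As $J$ has bounded size and norm, $\|(s-J-E)^{-1}\|\le C$ there. So $\mathcal C$ encloses the spectrum of $W_cD$, and $\|\mathcal R\|\le C$ on $\mathcal C$ by (7). Hence

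$$\Psi(t):=e^{t(W_cD-1)}=\frac1{2\pi i}\oint_{\mathcal C}e^{(s-1)t}\mathcal R(s)\,ds,\qquad\|\Psi(t)\|\le Ce^{-\gamma t}.$$

**Small groups of neurons interact weakly.** Let $1_S$ project on the coordinates in $S$. We claim that for each $\eta\in(0,1)$ there is $\alpha>0$ such that, with probability tending to one,

$$\|1_S\Psi(t)W_c1_{S'}\|\le C\eta\,e^{-\gamma t}\qquad\text{whenever }|S|,|S'|\le\alpha N,\tag{S7}$$

with $C$ independent of $\eta$. By (7), on $\mathcal C$,

$$\mathcal RW_c=\mathcal R_0W_\perp+\mathcal R_0Y\,F(s),\quad\|F\|\le C,\qquad s\mathcal R_0Y=Y+\mathcal R_0W_\perp DY .$$

So it suffices to bound $1_SY$ and $1_S\mathcal R_0W_\perp(1_{S'},DY)$ by $C\eta$.

For the first, $\|R^+\|$ and $\|w_{out}\|$ are $O(N^{-1/2})$. Lemma 3(ii) and Cauchy–Schwarz then give

$$\|1_SY\|\le CN^{-1/2}\|1_S(w_{FB},H)\|_{HS}\le C(\delta_N+\alpha^{1/4}).$$

For the second, under $\mathbb P_\Sigma$ we have $\mathcal R_0W_\perp=\sum_{j\ge0}s^{-j-1}T_j\Pi$. Apply Lemma 2 with parameter $t_1=\min(\eta,t_0)$, with $P=1_S$, and with $P'$ projecting on the range of $\Pi(1_{S'},DY)$. For small $\alpha$ the rank condition holds and there are at most $e^{Nt_1^2/4}$ pairs $(S,S')$. The total failure probability is exponentially small in $N$, so Lemma 1 transfers the bound to all regular recordings. This proves (S7).

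**The nonlinear remainder.** Put $\delta=x-x_n$ and $f=\phi(x_n+\delta)-\phi(x_n)-D\delta$. Then

$$\delta(t)=\Psi(t)\delta(0)+\int_0^t\Psi(t-t')W_cf(t')\,dt' .$$

By Lemma 3, the empirical law of $x_n$ approaches Gaussian laws with variance bounded above and below. Also $\phi'$ is continuous off a finite set. So there is $\zeta>0$ such that, for all but $\alpha N/2$ indices $i$, the slope $\phi'$ varies by at most $\eta$ within distance $\zeta$ of $(x_n)_i$.

Suppose $|\delta|\le\zeta\sqrt{\alpha N/2}$. Then at most $\alpha N/2$ indices have $|\delta_i|>\zeta$. Writing $|v|_\alpha=\max_{|S|\le\alpha N}|1_Sv|$, we obtain

$$f=f'+f'',\qquad|f'|\le\eta|\delta|,\qquad|f''|\le2L|\delta|_\alpha,$$

where $f''$ has at most $\alpha N$ nonzero entries. By (S7),

$$|\Psi(t)W_cf|\le Ce^{-\gamma t}\big(\eta|\delta|+|\delta|_\alpha\big),\qquad|\Psi(t)W_cf|_\alpha\le C\eta\,e^{-\gamma t}|\delta| .$$

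In the norm $|v|_*=\sqrt\eta\,|v|+|v|_\alpha$, this gives

$$|\delta(t)|_*\le Ce^{-\gamma t}|\delta(0)|+C\sqrt\eta\int_0^te^{-\gamma(t-t')}|\delta(t')|_*\,dt' .$$

Choose $\eta$ with $C\sqrt\eta\le\gamma/2$. Gronwall's inequality yields $|\delta(t)|\le C\eta^{-1/2}e^{-\gamma t/2}|\delta(0)|$ as long as $|\delta|\le\zeta\sqrt{\alpha N/2}$. If $|\delta(0)|\le c\sqrt N$ with $c$ small, this limit is never reached. ∎

### E. Proof of Theorem 3

Let $F=(R,D_1V,\dots,D_MV)$. We first show that $F^TF\ge cN$. By Lemma 3, each limit point of $F^TF/N$ is the Gram matrix of the functions

$$\phi(y_m),\qquad\phi'(y_n)w_j,\qquad\phi'(y_n)y_l,$$

where $(w,y)$ is a nondegenerate Gaussian vector in $\mathbb R^{d+M}$. By compactness, it suffices to prove that they are linearly independent. Suppose

$$\sum_ma_m\phi(y_m)+\sum_n\phi'(y_n)\Big(b_n\cdot w+\sum_lc_{nl}y_l\Big)=0$$

almost everywhere. By continuity, this holds whenever no $y_n$ is a singular point of $\phi$.

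The terms linear in $w$ give $\sum_nb_n\phi'(y_n)=0$. Since $\phi'$ is not constant, all $b_n$ vanish.

For $n\ne l$, a mixed difference in $y_n,y_l$ gives

$$c_{nl}\frac{\phi'(y_n)-\phi'(\tilde y_n)}{y_n-\tilde y_n}+c_{ln}\frac{\phi'(y_l)-\phi'(\tilde y_l)}{y_l-\tilde y_l}=0 .$$

If $c_{nl}\ne0$, then $\phi'$ is affine and bounded, hence constant. So $c_{nl}=0$.

It follows that each function $a_n\phi(y)+c_{nn}y\phi'(y)$ is constant. If $c_{nn}\ne0$, then on each half-line $\phi$ has the form $k_0+k_1|y|^p$ or $k_0+k_1\log|y|$. Such a function is Lipschitz only if it is affine. This would make $\phi$ affine on both half-lines, which is excluded. Hence $c_{nn}=0$, and then $a_n=0$.

Thus $F^TF\ge cN$. The system (13) is solvable, and its minimum norm solution has norm at most $\|A\|/\sqrt{cN}$.

The nonzero eigenvalues of $J_n=U^TD_nY$ are those of $YU^TD_n=\widehat WD_n$. Both $\widehat WD_n$ and $HR^+D_n$ map into the span of $V$, and by (13) they agree on that span. They therefore have the same nonzero eigenvalues, namely those of $R^+D_nH$.

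Finally, apply Theorem 1 with $w_{out}=0$ and with $\gamma/2$ in place of $\gamma$. Its reduced matrix is similar to $R^+D_nH$ and has bounded size and norm, so $\mathcal P$ lies within $o(1)$ of its spectrum. Suppose it had an eigenvalue with real part above $1-\gamma$. Some circle about that eigenvalue, of radius at most $\gamma/2$, would miss $\mathcal P$. Then $WD_n$ would have an eigenvalue with real part above $1-3\gamma/2$, contrary to hypothesis.

So all eigenvalues of $J_n$ have real part at most $1-\gamma$. Theorem 2 now applies, with $\gamma/2$ and a larger $b$. ∎

### F. Proof of Theorem 4

Let $\phi=\tanh$ and $f(q)=\mathbb E\phi(y)^2$ for $y\sim\mathcal N(0,q)$. The ratio $f(q)/q$ is decreasing. Hence (14) has a unique solution $q(a)$, continuous and increasing in $a$, and $\rho(a)$ is decreasing.

**Part (a).** The columns of (2) are separate equations. It suffices to treat one, with drive $aw$, where $w$ is standard Gaussian and $\rho(a)\le1-3\gamma$. We continue an equilibrium from a large amplitude $a_*$ down to $a$. Assume $\|W\|\le3g$ and $|w|\le2\sqrt N$. Then all equilibria with amplitude at most $a_*$ satisfy $|x|^2\le bN$, with $b=(3g+2a_*)^2$.

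At $a_*$ an equilibrium exists by Brouwer's theorem. Since $|h|\le3g\sqrt N$, at most $9g^2N/a_*$ indices have $|h_i|>\sqrt{a_*}$. Except with exponentially small probability, at most $2N/\sqrt{a_*}$ indices have $|w_i|\le2/\sqrt{a_*}$. All other indices have $|x_i|\ge\sqrt{a_*}$. For a large constant $a_*$, the equilibrium is therefore regular.

Take a grid of $O(N^2)$ points in $[a,a_*]$, containing the endpoints, with spacing at most $N^{-2}$. With probability at least $1-N^{-7}$, Lemma 3 and Theorem 1 with $w_{out}=0$ hold at all grid points. Every regular equilibrium at a grid point $a'$ then has, uniformly,

$$\rho=\rho(a')+o(1),\qquad J=\frac{r^TDh}{|r|^2}=\Big(1-\frac{a'^2}{q}\Big)\frac{\mathbb E[y\phi(y)\phi'(y)]}{f(q)}+o(1),$$

where $q=q(a')$. We used (14) and the Gaussian identity $\mathbb E[h\mid y]=(1-a'^2/q)y$. As $0\le y\phi\phi'\le\phi^2$, we get $|J|\le1-c$. By Theorem 1 and (7), the spectral radius of $WD$ is at most $1-c$, and $\|(1-WD)^{-1}\|\le C$.

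Let $x$ be such an equilibrium and $a''$ the next grid point. Consider

$$x'\mapsto x'-(1-WD)^{-1}\big(x'-W\phi(x')-a''w\big)$$

on the ball $|x'-x|\le1/N$. Its derivative has norm at most $C/N$, and it moves the center by at most $CN^{-3/2}$. So it has a fixed point, which is an equilibrium at $a''$. This equilibrium has $\rho\le\rho(a)+o(1)\le1-2\gamma$ and is again regular.

Induction gives a regular equilibrium at $a$ whose open loop Jacobian is stable with a fixed margin. Decreasing $\gamma$ proves (a).

**Part (b).** By the construction above and a union bound, every column has a regular equilibrium. Any set of at most three columns is a recording in the Gaussian setting. Lemma 3 applies to all $O(M^3)$ such sets at once. They are admissible with $\Lambda=\log N$, and $Q_{mm}=f(q)+o(1)$ uniformly, where $q=q(a)$.

Apply Lemma 1 to each such set and average over $w_{FB}$. Under $\mathbb P_\Sigma$ the rows of $X$ are then independent $\mathcal N(0,a^2+\Sigma)$, and only bounded $\Sigma$ contribute. The variables

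$$\phi(y_m)\phi(y_l),\qquad\phi(y_m)\phi'(y_n)y_l$$

are uniformly sub-Gaussian. Their empirical means deviate by more than $\delta=C\sqrt{\log N/N}$ with probability below any prescribed power of $1/N$, if $C$ is large. Their expectations are Lipschitz in the covariance, by Gaussian integration by parts.

Hence, with probability tending to one, all entries of $Q$ and of $P_n:=R^TD_nX/N$ are within $O(\delta)$ of the corresponding Gaussian expectations at covariance $a^2+g^2Q$.

Since $\phi$ is odd, its Hermite expansion has no constant term. The correlation of $\phi(y_m)$ and $\phi(y_l)$ is therefore at most that of $y_m$ and $y_l$ in modulus. For $m\ne l$ this gives

$$|Q_{ml}|\le\big(g^2f(q)/q+o(1)\big)|Q_{ml}|+O(\delta).$$

As $g^2f(q)/q=1-a^2/q<1$, we obtain $Q_{ml}=O(\delta)$.

At diagonal covariance, $\mathbb E[\phi(y_m)\phi'(y_n)y_l]=0$ for $m\ne l$, by the symmetry $y_m\to-y_m$. So the off-diagonal entries of $P_n$ are also $O(\delta)$.

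Because $M\delta\to0$, both $Q$ and $P_n$ are within $o(1)$ of their diagonals in operator norm. In particular the full recording is admissible with $\Lambda=\log N$. Choosing $U=R(NQ)^{-1/2}$, the matrix $J_n=Q^{-1/2}P_nQ^{-1/2}$ is within $o(1)$ of a diagonal matrix. Its entry at position $n$ and its other diagonal entries are, respectively,

$$\mu=\frac{\mathbb E[y\phi\phi']}{\mathbb E\phi^2},\qquad\mu'=\frac{\mathbb E[y\phi]\,\mathbb E\phi'}{\mathbb E\phi^2}=\frac{(\mathbb E[y\phi])^2}{q\,\mathbb E\phi^2}.$$

Both lie in $(0,1)$, the second by strict Cauchy–Schwarz. Moreover $\kappa\le3g+a\|w_{FB}\|\,\|R^+\|\le C$ and $\varepsilon\to0$. Theorem 1 bounds the spectral radius of every $W_cD_n$ by $\max(1-\gamma,\mu,\mu')+o(1)$. ∎
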